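# Learning-Rate Warm-Up Cuts the Sample Complexity of SGD from Linear to Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory explains learning-rate warm-up as a way to optimize faster. We prove that it can also decide whether the trained model generalizes. We study noisy $s$-sparse regression on the $d$-dimensional hypercube, with a diagonal linear network trained by plain SGD from an initialization of unit scale or larger. With a power-law warm-up fixed in advance, SGD interpolates the $n$ noisy labels and reaches test error $O(s\log^2 d/n)$ in polynomial time. This is within one logarithm of the minimax rate. From the same initialization, every schedule that stays below $4/3$ of the initial stability threshold needs $\Omega(d)$ samples, for any training time. Under a small random perturbation of the steps, the lower bound extends up to the divergence threshold. The proof follows SGD through a sequence of small loss spikes, which replace the scale of the initialization with a scale set by the peak learning rate.

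## 1 Introduction

### 1.1 The problem

Most large networks are trained with a learning rate that first increases [1]. Experiments show that this warm-up lowers the sharpness of the loss, so that the network tolerates steps that would have made it diverge at initialization [2, 3]. The theorems available for warm-up concern the training loss and the speed at which it decreases [4, 5, 6].

There is evidence of a second role. Andriushchenko et al. [7] suggest that warm-up amplifies the regularization effect of SGD. Zhu et al. [8] observe that the loss spikes caused by raising the learning rate improve the test error. To our knowledge, no such effect has been proved:

> *For a fixed model, initialization and dataset, can warm-up make SGD generalize when SGD without warm-up does not, however long it runs?*

The difficulty is that the effect takes place above the stability threshold, where the loss is not monotone. One has to show that SGD becomes unstable again and again, and that it recovers every time.

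### 1.2 Our contribution

We answer the question for diagonal linear networks with Boolean inputs. The algorithm uses no weight decay, clipping, injected label noise or early stopping.

**Theoretical contributions.**

- Theorem 1 shows that an explicit warm-up gives test error $O(s\log^2d/n)$, although SGD fits the noisy labels exactly.
- Theorem 2 shows that schedules bounded by the thresholds of the initialization need $\Omega(d)$ samples. It covers adaptive schedules, and it holds for all iterates at once.
- Theorem 3 describes the dynamics behind Theorem 1, for arbitrary labels. SGD converges to the point that gradient flow would reach from an initialization of squared norm about $2/\eta_{\max}$, where $\eta_{\max}$ is the peak learning rate.

Section 4 explains the mechanism, and the appendix contains complete proofs.

### 1.3 Background

**Finite steps shrink the effective initialization.** Gradient flow on diagonal networks has an $\ell_1$ bias at small initialization and an $\ell_2$ bias at large initialization [9]. A discrete step multiplies the difference between the squared weights of the two layers by an explicit factor [10, 11]. We use this identity throughout. Even et al. [10] express the limit of SGD through an effective initialization that depends on the trajectory. They prove convergence under an upper bound on the step size, and observe the strongest effects experimentally, close to divergence. Large steps in this model are also studied in [12]. Theorem 3 determines the effective initialization within ten percent, for peak steps that exceed the initial threshold by an arbitrarily large factor.

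**Stable minima generalize, if they are reached.** Linear stability bounds the norm of the minima to which gradient methods can converge [13, 14]. These results do not establish convergence, and the large-initialization experiments of [14] use clipping to avoid divergence. Known guarantees for sparse recovery from large initialization inject fresh label noise at every step [15, 16]. A generalization benefit has also been proved for a large initial rate followed by decay [17], which is the opposite ordering to ours.

**Instability corrects itself.** Lewkowycz et al. [18] identified the catapult phase, in which the loss spikes and the sharpness drops. In their model it extends to twice the stability threshold. Damian et al. [19] described the feedback for gradient descent with one unstable direction; see [20] for a stochastic extension. Our Lemma 3 is an energy estimate of the same kind, for $n$ directions that become unstable together.

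**Fitting noise is usually costly in sparse regression.** The optimal rates of [21] for diagonal networks use small initialization and early stopping. For Gaussian inputs and noise variance $\sigma^2$, the minimum $\ell_1$-norm interpolator has error of order $\sigma^2/\log(d/n)$ [22]. Donhauser et al. [23] showed that explicit minimum $\ell_p$-norm interpolation with $1<p<2$ can do much better. Warm-up produces an intermediate bias of this type.

## 2 With warm-up, SGD learns from few samples

The inputs $x_1,\dots,x_n$ are independent and uniform on $\{\pm1\}^d$. The labels are $y_i=\langle w^*,x_i\rangle+\xi_i$. Here $w^*$ is an $s$-sparse unit vector, and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent, with $0\le\sigma\le1$. The dataset is drawn once. We write $\|\cdot\|$ for the Euclidean or operator norm.

The network is $f_\theta(x)=\langle w,x\rangle$, with $w=u\odot v$ and $\theta=(u,v)$. Its excess test error is $\|w-w^*\|^2$. We initialize at $u_0=\alpha\mathbf 1$ and $v_0=0$. The case $\alpha=1$ is a layer of unit gains followed by a zero readout.

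At step $t$, SGD on the squared loss draws $i=i_t$ uniformly from $\{1,\dots,n\}$ and sets

$$u_{t+1}=u_t-\rho_t\,x_i\odot v_t,\qquad v_{t+1}=v_t-\rho_t\,x_i\odot u_t,\qquad \rho_t=\eta_t\,(f_{\theta_t}(x_i)-y_i).$$

Since $\|\nabla_\theta f_\theta(x_i)\|^2=\|\theta\|^2$, the *stability threshold* of the model linearized at initialization is

$$\eta_{\rm st}=2/\|\theta_0\|^2=2/(\alpha^2d).$$

Our warm-up starts at this threshold, grows as a power of time, and then stays constant:

$$\bar\eta_t=\min\{\eta_{\max},\ \eta_{\rm st}(1+t/t_0)^a\}.\tag{1}$$

**Theorem 1.** *There are absolute constants $\epsilon,a,C>0$ such that the following holds for all large $d$. Let $\alpha\ge1$ and $s\log^2d\le n\le d^{1/4}$. In (1), take $\eta_{\max}=\epsilon/(6\sqrt n)$ and $t_0=\lceil3n\log(\alpha d)\rceil$. Run SGD with $\eta_t=\bar\eta_t$, or with any steps $\eta_t\in[\bar\eta_t/(1+\epsilon),\bar\eta_t]$, each chosen before $i_t$ is drawn.*

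*With probability at least $1-1/d$, the predictors $w_t$ converge to an interpolator of the training set, and*

$$\|w_t-w^*\|^2\le C\,\frac{s\log^2d}{n}$$

*for all but at most $(\alpha d)^C$ values of $t$. In particular, the limit satisfies this bound.*

Thus $O(s\log^2d)$ samples give any fixed accuracy, whatever the scale $\alpha$. The schedule does not depend on $s$, on $\sigma$, or on the trajectory. For comparison, the minimax rate is $\sigma^2s\log(d/s)/n$ [24].

## 3 Without warm-up, it does not

A non-increasing schedule never exceeds its first step, and that step is applied to the initial weights. We therefore consider schedules bounded in terms of $\eta_{\rm st}$. Following [18], we call $2\eta_{\rm st}$ the *divergence threshold*.

We say that the steps are *$\zeta$-jittered* if each intended step is divided by $1+\zeta\chi_t$, where the $\chi_t$ are fresh independent variables, uniform on $[0,1]$.

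**Theorem 2.** *For every $\zeta\in(0,1)$ there is $c>0$ such that the following holds for all large $d$. Let $\alpha\ge1$ and $n,s\le cd$. Consider positive steps, which may depend on the data and on past iterates, in one of three cases:*

*(a) $\eta_t\le\frac43\eta_{\rm st}$ for all $t$;*

*(b) the steps are $\zeta$-jittered and $\eta_t\le(2-\zeta)\eta_{\rm st}$ for all $t$;*

*(c) the steps are $\zeta$-jittered and $\eta_t\ge(2+\zeta)\eta_{\rm st}$ for all $t$.*

*Then, with probability at least $0.9$, we have $\|w_t-w^*\|^2\ge1/4$ for every $t\ge0$.*

Case (a) includes every non-increasing schedule that is stable at initialization. Case (b) shows that one large catapult cannot replace warm-up. Cases (b) and (c) together cover the jittered constant step sizes outside a narrow window.

The jitter only serves to exclude steps with $|\rho_t|$ almost exactly $1$, which erase the imbalance between the layers at once. Theorem 1 tolerates any jitter $\zeta\le\epsilon$, so the two theorems compare the same algorithm.

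## 4 The reason is a sequence of small catapults

### 4.1 The state of SGD

Let $X$ be the $n\times d$ data matrix, with columns $X_j$. Define the size and the imbalance of the weights by

$$R=\tfrac12\|\theta\|^2,\qquad \Gamma=\tfrac12\sum_j|u_j^2-v_j^2|.$$

Initially $R_0=\Gamma_0=1/\eta_{\rm st}$. Write $b_t=1/\eta_t$ and $\ell(\rho)=\log\left|\frac{1+\rho}{1-\rho}\right|$. A prime on a state variable denotes its value after one step.

**Lemma 1.** *As long as no step has $|\rho|=1$, there is $\lambda\in\mathbb R^n$, initially zero, such that $z=X^\top\lambda$ satisfies*

$$w_j=\frac\Gamma d\sinh z_j,\qquad R=\frac\Gamma d\sum_j\cosh z_j,\qquad R-\Gamma\le\|w\|_1\le\sqrt{R^2-\Gamma^2}.\tag{2}$$

*A step on sample $i$ acts by*

$$\Gamma'=|1-\rho^2|\,\Gamma,\qquad \lambda'=\lambda-\ell(\rho)e_i,\qquad R'=R+\rho^2(R-2b)-2\rho y_i.\tag{3}$$

The first identity in (3) is the imbalance identity of [10, 11]. The last is the catapult recursion of [18], with labels.

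When $X$ has full row rank, each $\Gamma>0$ determines a unique $\bar\lambda(\Gamma)$ for which $\bar w(\Gamma)=\frac\Gamma d\sinh(X^\top\bar\lambda(\Gamma))$ interpolates the data. This predictor is the limit of gradient flow from an initialization of our form with squared norm $2\Gamma$ [9].

**Theorem 3.** *There are absolute constants $\epsilon,a,C>0$ with the following property. Let $X\in\{\pm1\}^{n\times d}$ satisfy $XX^\top\succeq\frac d2I$. Let $y\ne0$ be arbitrary and let $\delta\in(0,1)$. Assume that $t_0$ is an integer and that*

$$\eta_{\rm st}\le\eta_{\max}\le\frac{\epsilon}{2\|y\|},\qquad t_0\ge nL,\qquad L:=\log\frac{R_0}{\delta\|y\|_\infty}.$$

*Run SGD with steps $\eta_t\in[\bar\eta_t/(1+\epsilon),\bar\eta_t]$, each chosen before $i_t$ is drawn. Put $T_*=Ct_0(\eta_{\max}/\eta_{\rm st})^{1/a}$. With probability at least $1-\delta$,*

$$0.9\le\eta_{\max}\Gamma_t\le1.1\quad(t\ge T_*),\qquad \sum_{t\ge T_*}\|\lambda_t-\bar\lambda(\Gamma_t)\|^2\le CnL,$$

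*the imbalance decreases to a limit $\Gamma_\infty$, and $w_t\to\bar w(\Gamma_\infty)$.*

### 4.2 The two phases of a cycle

The proof tracks an energy $E$ that measures the distance from $\lambda$ to $\bar\lambda(\Gamma)$. Each step changes it by approximately $2\rho^2(\Gamma-b)$.

**Phase 1: The residuals grow.** Warm-up lowers $b$ until $\Gamma>b$. The energy then grows exponentially. By (3), the growing residuals reduce $\Gamma$.

**Phase 2: The residuals decay.** Once $\Gamma<b$, the energy decreases. The imbalance cannot grow back, so the cycle ends at a flatter point.

**Why the warm-up is a power law.** The residuals may become exponentially small between two spikes. The time they need to grow back can then be proportional to the whole elapsed training time. Under (1) with small $a$, the step size changes little during such a delay. This keeps every spike small relative to the weights.

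## 5 Implications

**The peak learning rate replaces the initialization.** In Theorem 3, the final imbalance lies in an interval that does not depend on $\alpha$. An initialization that is too large costs time, but it costs no samples.

**Warm-up does not need to reach the flattest minimum.** At an interpolator, the trace of the Hessian is $\|\theta\|^2$. Its minimizers are the minimum $\ell_1$-norm interpolators, which are known to handle noise poorly for Gaussian inputs [22]. Theorem 1 stops at $\Gamma\asymp\sqrt n$. At this scale the relevant coordinates fit the signal, while the irrelevant ones absorb the noise with little effect on the test error.

## 6 Conclusion

We proved that a warm-up fixed in advance can lower the sample complexity of SGD from linear to polylogarithmic in the dimension. Longer training with small steps cannot reproduce this gain.

**Limitations.** We use a diagonal network, Boolean inputs and batch size one, which make (3) exact. The exponent $a$ is a small constant, so the polynomial running time has a large degree, and linear warm-up is not covered. Theorem 2 does not cover schedules that stay at the divergence threshold or cross it, and above $\frac43\eta_{\rm st}$ it requires jitter. Finally, the comparison is at a fixed initialization. Tuning $\alpha$ to the sample size would give the same rate without warm-up.

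## A Setting for the proofs

### A.1 The energy

Assume $XX^\top\succeq\frac d2I$. Define

$$\psi(\lambda)=\frac1d\sum_j\cosh\langle X_j,\lambda\rangle,\qquad F(\Gamma,\lambda)=\Gamma\psi(\lambda)-\langle y,\lambda\rangle=R-\langle y,\lambda\rangle.$$

The function $\psi$ is $\frac12$-strongly convex, with minimum $\psi(0)=1$. The gradient $\nabla_\lambda F=Xw-y=:r$ is the vector of residuals. Hence $\bar\lambda(\Gamma)$ is the minimizer of $F(\Gamma,\cdot)$, and it solves $\nabla\psi(\bar\lambda)=y/\Gamma$. Put

$$\phi(\Gamma)=F(\Gamma,\bar\lambda(\Gamma)),\qquad E=F-\phi,\qquad h=\lambda-\bar\lambda(\Gamma).$$

Strong convexity gives

$$\frac\Gamma4\|h\|^2\le E\le\frac{\|r\|^2}\Gamma,\qquad \|\bar\lambda(\Gamma)\|\le\frac{2\|y\|}\Gamma,\qquad \|\bar\lambda(\Gamma)-\bar\lambda(\tilde\Gamma)\|\le2\|y\|\left|\frac1\Gamma-\frac1{\tilde\Gamma}\right|.\tag{4}$$

By the envelope theorem and convexity,

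$$1\le\frac{d\phi}{d\Gamma}=\psi(\bar\lambda)\le1+\langle\nabla\psi(\bar\lambda),\bar\lambda\rangle\le1+\frac{2\|y\|^2}{\Gamma^2}.\tag{5}$$

### A.2 Two probabilistic tools

**Random sign matrices** [25, Theorem 4.6.1]. Let $A$ be a $p\times q$ matrix of independent uniform signs. With probability at least $1-2e^{-t^2}$, every unit vector $e$ satisfies $\big|\|Ae\|-\sqrt p\big|\le C(\sqrt q+t)$.

**Adapted sums.** Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Let $Z_t\in[0,1]$ be adapted, with conditional means $\mu_t$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\sum(Z_t-2\mu_t)$ and $\exp\sum(\mu_t/2-Z_t)$ are supermartingales. Each of the following bounds therefore holds for all partial sums with probability at least $1-e^{-\Lambda}$:

$$\sum Z_t\le2\sum\mu_t+\Lambda,\qquad \sum Z_t\ge\tfrac12\sum\mu_t-\Lambda.\tag{6}$$

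## B Proofs

### B.1 Proof of Lemma 1

A step multiplies $u_j\pm v_j$ by $1\mp\rho x_{ij}$. Since $x_{ij}\in\{\pm1\}$,

$$(1\mp\rho x_{ij})^2=|1-\rho^2|\,e^{\mp\ell(\rho)x_{ij}}.$$

By induction, $(u_j\pm v_j)^2=(2\Gamma/d)e^{\pm z_j}$, with $\Gamma$ and $\lambda$ updated as in (3). Taking sums and differences gives the two equalities in (2).

It follows that $R=\sum_j\sqrt{w_j^2+(\Gamma/d)^2}$. This sum is at most $\|w\|_1+\Gamma$. By the triangle inequality in the plane, it is at least $\sqrt{\|w\|_1^2+\Gamma^2}$.

Finally, expanding the squares gives $R'=(1+\rho^2)R-2\rho f_\theta(x_i)$, and $f_\theta(x_i)=y_i+\rho b$. ∎

### B.2 Proof of Theorem 3

In this subsection, constants in $O(\cdot)$ are absolute and do not depend on $\epsilon$. We take $\epsilon$ small in terms of them. Call a step *controlled at scale $B$* if, just before its sample is drawn,

$$\|y\|\le\epsilon B,\qquad |\Gamma-B|\le200\epsilon B,\qquad |b-B|\le200\epsilon B,\qquad 0<E\le100\epsilon^2B.$$

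Put $U=E/\Gamma+\|h\|^2$. By (4), $E/\Gamma\le U\le5E/\Gamma$.

**Lemma 2 (one step).** *A controlled step on any sample $i$ satisfies:*

1. *$|\rho|=O(\epsilon)$, $r_i^2\le4RE$ and $\rho^2=O(E/B)$. The average of $\rho^2$ over $i$ is at least $E/(2nB)$.*
2. *$|E'-E-2\rho^2(\Gamma-b)|\le\epsilon B\rho^2$, and $E'\ge E/2$.*
3. *$\log U'\ge\log U-20h_i^2/U$.*

*Proof.* **Part 1.** Let $D=R-\Gamma$, so that $D\ge\Gamma\|\lambda\|^2/4$. Since $\phi\le F(\Gamma,0)=\Gamma$,

$$E\ge D-\langle y,\lambda\rangle\ge D-2\|y\|\sqrt{D/\Gamma}\ge D/2-2\|y\|^2/\Gamma.$$

Thus $D=O(\epsilon^2B)$. By (2), $|r_i|\le\sqrt{R^2-\Gamma^2}+\|y\|=O(\epsilon B)$, so $|\rho|=O(\epsilon)$.

The second derivative of $t\mapsto F(\Gamma,\lambda+te_i)$ is $\Gamma\psi(\lambda+te_i)\le Re^{|t|}$. This is at most $2R$ for $|t|\le1/2$. Taking $t=-r_i/(2R)$ therefore lowers $F$ by at least $r_i^2/(4R)$. Hence $r_i^2\le4RE$ and $\rho^2=O(E/B)$. By (4), the average of $\rho^2$ is

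$$\frac{\|r\|^2}{nb^2}\ge\frac{\Gamma E}{nb^2}\ge\frac{E}{2nB}.$$

**Part 2.** We have $\ell(\rho)=2\rho+O(|\rho|^3)$. So (3) and (5) give

$$F'-F=\rho^2(R-2b)+y_i(\ell(\rho)-2\rho)=\rho^2\big(\Gamma-2b+O(\epsilon^2B)\big),$$

$$\phi(\Gamma)-\phi(\Gamma')=\rho^2\big(\Gamma+O(\epsilon^2B)\big).$$

Adding these proves the first claim. With Part 1, it implies $|E'-E|=O(\epsilon E)$, which proves the second.

**Part 3.** By Part 2, $E'/\Gamma'\ge E'/\Gamma\ge E/\Gamma-O(\epsilon\rho^2)$. Next,

$$h'=h-\ell(\rho)e_i+\bar\lambda(\Gamma)-\bar\lambda(\Gamma').$$

By (4), the last difference has norm $O(\epsilon\rho^2)$, and $\|h\|=O(\epsilon)$. Also $\ell^2-2\ell h_i\ge\ell^2/2-2h_i^2\ge2\rho^2-2h_i^2$. Therefore

$$\|h'\|^2\ge\|h\|^2+2\rho^2-2h_i^2-O(\epsilon\rho^2).$$

Together these bounds give $U'\ge U-2h_i^2$. Moreover $U'\ge E/(2\Gamma)\ge U/10$. Hence $\log(U/U')\le(U-U')/U'\le20h_i^2/U$. ∎

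**Lemma 3 (a catapult stays small).** *Let $\|y\|\le\epsilon B$. Suppose that at time $t_1$ we have $0<E\le\epsilon^2B$ and $\Gamma=(1+g\epsilon)B$, with $-60\le g\le5$. Suppose that $B\le b_t\le(1+5\epsilon)B$ for $t_1\le t<t_2$, where $t_2\le\infty$. Then, for every sequence of samples, all these steps are controlled at scale $B$, and*

$$\sum_{t_1\le t<t_2}\rho_t^2\le25\epsilon,\qquad \Gamma_t\ge\min\{(1-53\epsilon)B,\ \Gamma_{t_1}-\epsilon B/2\}\quad(t_1\le t<t_2).$$

*Proof.* Let $q_t=\epsilon^{-1}\sum_{t_1\le p<t}\rho_p^2$. Assume inductively that the steps from $t_1$ to $t-1$ are controlled. By (3), for $t_1\le p\le t$,

$$\tfrac12\epsilon Bq_p\le\Gamma_{t_1}-\Gamma_p\le2\epsilon Bq_p.$$

For $p<t$, Lemma 2 then gives

$$E_{p+1}-E_p\le\epsilon^2B\,(q_{p+1}-q_p)(2g+1-q_p).$$

The increments of $q$ are $O(\epsilon)$, so $\sum_{t_1\le p<t}q_p(q_{p+1}-q_p)\ge q_t^2/2-q_t$. Summing over $p$,

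$$0<\frac{E_t}{\epsilon^2B}\le1+(2g+2)q_t-\frac{q_t^2}2.$$

Since $g\le5$, this forces $q_t\le25$ and $E_t\le73\epsilon^2B$. Thus $\Gamma_t\ge(1+(g-50)\epsilon)B$, and the induction continues.

If $g\ge-3$, we have obtained $\Gamma_t\ge(1-53\epsilon)B$. If $g<-3$, the last display gives $q_t\le1/4$, so $\Gamma_t\ge\Gamma_{t_1}-\epsilon B/2$. ∎

**Windows and quiet times.** Let $K$ be a large odd integer, chosen below in terms of $\epsilon$. Define $a$ by $K^a=1+\epsilon$. Put

$$\beta_k=R_0(1+\epsilon)^{-k},\qquad W_k=\{t:\ t_0(K^k-1)\le t<t_0(K^{k+1}-1)\}.$$

Let $m$ be the largest integer with $\beta_m\ge1/\eta_{\max}$. For $k\le m$ and $t\in W_k$, we have $\beta_{k+1}\le b_t\le(1+\epsilon)\beta_k$. The bounds for $k=m$ remain valid after $W_m$.

Call $t\in W_k$ *quiet* if

$$0<E_t\le\epsilon^2\beta_k/2,\qquad (1-60\epsilon)\beta_k\le\Gamma_t\le(1+2\epsilon)\beta_k.$$

Time $0$ is quiet, because $\Gamma_0=\beta_0$ and $0<E_0\le\|y\|^2/R_0$.

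From a quiet time in $W_k$, Lemma 3 applies with $B=\beta_{k+2}$. It applies until the end of $W_{k+1}$ if $k<m$, and forever if $k=m$. During that period,

$$\Gamma_t\ge\min\{(1-53\epsilon)\beta_{k+2},\ (1-60\epsilon)\beta_k-\epsilon\beta_{k+2}/2\}\ge(1-60\epsilon)\beta_{k+1}.\tag{7}$$

Stop the process at the end of the first window $W_k$, $k\le m$, that has no quiet time, if there is one. Every step before this stopping time is controlled.

We apply (6), with $\Lambda=3L$, to the following $2m+2$ sequences, each set to zero outside its range and after the stop:

- the upper bound for $h_{t,i_t}^2/U_t$, over all times;
- the lower bound for $\log(1+\epsilon\beta_{k+1}\rho_t^2/E_t)$, on the first half of each $W_k$, $1\le k\le m$;
- the lower bound for $\rho_t^2$, on the second half of each such $W_k$;
- the lower bound for $\rho_t^2$, after $W_m$.

By the definition of $U$ and Lemma 2, all of them take values in $[0,1]$. The assumptions give $m\le2L/\epsilon$ and $e^L\ge1/\epsilon$, so $2m+2\le e^{2L}$. All the bounds therefore hold with probability at least $1-e^{-L}\ge1-\delta$. We work on this event.

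**The energy does not decay too fast.** Part 1 of Lemma 2 gives $U_0\ge\|y\|_\infty^2/(4R_0^2)\ge e^{-2L}/4$. The conditional mean of $h_{t,i_t}^2/U_t$ is at most $1/n$. By Part 3 of Lemma 2, up to the stopping time,

$$\log U_t\ge-2L-2-20\left(\frac{2t}n+3L\right)\ge-O\!\left(\frac{t+t_0}n\right).\tag{8}$$

**Every window has a quiet time.** Let $1\le k\le m$, and suppose that all earlier windows have one. Put $B=\beta_{k+1}$ and $T=t_0K^k\ge nL$. The steps of $W_k$ are controlled at scale $B$, and each half of $W_k$ has at least $KT/4$ steps. By (8), $\log(E/B)\ge-O(T/n)$ at the start of $W_k$.

Suppose that $\Gamma_t>(1+2\epsilon)\beta_k$ throughout the first half. Then $\Gamma_t-b_t\ge\epsilon B$, and Lemma 2 gives

$$\log E_{t+1}-\log E_t\ge\log(1+\epsilon B\rho_t^2/E_t).$$

The right side has conditional mean at least $\epsilon/(4n)$. So, at the midpoint of the window,

$$\log(E/B)\ge-O(T/n)+\frac{\epsilon KT}{32n}-3L.$$

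For large $K$ this is positive, which contradicts $E\le100\epsilon^2B$. Since $\Gamma$ is non-increasing along controlled steps, we conclude that $\Gamma_t\le(1+2\epsilon)\beta_k$ throughout the second half.

Suppose next that $E_t>\epsilon^2\beta_k/2$ throughout the second half. Then $\rho_t^2$ has conditional mean at least $\epsilon^2/(4n)$ there, and

$$\sum\rho_t^2\ge\frac{\epsilon^2KT}{32n}-3L.$$

For large $K$ this exceeds $25\epsilon$, which contradicts Lemma 3. Together with (7), this shows that $W_k$ has a quiet time. Both arguments work when $K$ is a sufficiently large absolute multiple of $\epsilon^{-2}$.

**Convergence.** The process is thus never stopped, and $W_m$ ends before $T_*=Kt_0(\eta_{\max}/\eta_{\rm st})^{1/a}$. All later steps are controlled at scale $B=\beta_{m+2}$, so $\eta_{\max}\Gamma_t=1+O(\epsilon)$. The last of our concentration bounds and Lemma 3 give

$$\sum_{t\ge T_*}\frac{E_t}{2nB}\le2(25\epsilon+3L).$$

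By (4), $\sum_{t\ge T_*}\|h_t\|^2=O(nL)$. In particular $h_t\to0$. The imbalance decreases to a positive limit and $\bar\lambda$ is continuous, so $w_t\to\bar w(\Gamma_\infty)$. ∎

### B.3 Proof of Theorem 1

From now on $\epsilon$ is fixed, and constants may depend on it. Let $J$ be a set of $s$ coordinates containing the support of $w^*$. The singular value bound of A.2 and standard sub-Gaussian concentration show that, with probability $1-o(1/d)$,

$$XX^\top\succeq\tfrac d2I,\qquad X_J^\top X_J\succeq\tfrac n2I,\qquad \tfrac12\sqrt n\le\|y\|\le3\sqrt n,\qquad \|X_J^\top\xi\|_\infty\le\sqrt n\log d.\tag{9}$$

On this event, Theorem 3 applies with $\delta=1/(2d)$. For all but $T_*+O(nd^2L)\le(\alpha d)^C$ values of $t$, it gives

$$\Gamma_t\in\mathcal I:=[0.9/\eta_{\max},\ 1.1/\eta_{\max}],\qquad \|\lambda_t-\bar\lambda(\Gamma_t)\|\le1/d.\tag{10}$$

It remains to bound the test error of every state that satisfies (10). Take a geometric grid of $\mathcal I$ with ratio $1+1/d$; it has at most $d$ points. Fix a grid point $\Gamma$, and put $\gamma=\Gamma/d$. Condition on $X_J$ and $\xi$ satisfying the last three bounds of (9). The other columns are still independent sign vectors.

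**Averaging the irrelevant columns.** The expectation of $F(\Gamma,\lambda)$ over those columns is

$$F^\circ(\lambda)=\gamma(d-s)\prod_i\cosh\lambda_i+\gamma\sum_{j\in J}\cosh\langle X_j,\lambda\rangle-\langle y,\lambda\rangle.$$

Let $\lambda^\circ$ be its minimizer. Put $z^\circ=X^\top\lambda^\circ$ and $w^\circ=\gamma\sinh z^\circ$. We have $F^\circ(0)=\Gamma$ and

$$F^\circ(\lambda)\ge\Gamma+\Gamma\|\lambda\|^2/4-\|y\|\|\lambda\|.$$

Hence $\|\lambda^\circ\|\le4\|y\|/\Gamma\le1/10$. For $j\in J$ we also get $\gamma\cosh z_j^\circ\le\Gamma+\langle y,\lambda^\circ\rangle\le2\Gamma$, so $|z_j^\circ|\le\log(4d)$.

Let $Q=\gamma(d-s)\prod_i\cosh\lambda_i^\circ\le2\Gamma$. Stationarity of $F^\circ$ reads $Q\tanh\lambda^\circ+X_Jw_J^\circ=y$. Therefore

$$X_J^\top X_J(w_J^\circ-w_J^*)=X_J^\top\xi-QX_J^\top\tanh\lambda^\circ.$$

For $j\in J$,

$$|\langle X_j,\tanh\lambda^\circ\rangle|\le|z_j^\circ|+\sum_i|\lambda_i^\circ|^3\le\log(4d)+1.$$

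Since $Q=O(\sqrt n)$, each entry of $X_J^\top X_J(w_J^\circ-w_J^*)$ is $O(\sqrt n\log d)$. By (9),

$$\|w_J^\circ-w_J^*\|=O\big(\sqrt{s/n}\,\log d\big).\tag{11}$$

**The irrelevant columns concentrate.** For $j\notin J$, the column $X_j$ is independent of $\lambda^\circ$. Hoeffding's inequality gives $\mathbb P(|z_j^\circ|>\sqrt{\log d})\le2d^{-50}$. Since $\nabla F^\circ(\lambda^\circ)=0$,

$$\partial_{\lambda_i}F(\Gamma,\lambda^\circ)=\gamma\sum_{j\notin J}\big(x_{ij}\sinh z_j^\circ-\mathbb E[x_{ij}\sinh z_j^\circ]\big).$$

Truncate each variable $x_{ij}\sinh z_j^\circ$ to the event $|z_j^\circ|\le\sqrt{\log d}$. By Cauchy–Schwarz, this changes its mean by $O(d^{-25})$. The truncated variables are independent over $j$ and bounded by $e^{\sqrt{\log d}}$. By Hoeffding's inequality, their sum deviates from its mean by more than $e^{\sqrt{\log d}}\sqrt d\log d$ with probability at most $2e^{-(\log d)^2/2}$.

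Take a union bound over $i$, $j$ and the grid. With probability $1-o(1/d)$, at every grid point,

$$\max_{j\notin J}|z_j^\circ|\le\sqrt{\log d},\qquad \|\nabla_\lambda F(\Gamma,\lambda^\circ)\|\le\gamma\sqrt n\,d^{1/2+o(1)}.$$

On (9), strong convexity then gives $\|\bar\lambda(\Gamma)-\lambda^\circ\|\le\sqrt n\,d^{-1/2+o(1)}$.

**The error of an iterate.** Let $t$ satisfy (10), and let $\Gamma$ be the grid point nearest to $\Gamma_t$. By (4), $\|\lambda_t-\bar\lambda(\Gamma)\|\le2/d$. Since $\|X_j\|=\sqrt n$ and $n\le d^{1/4}$,

$$\|z_t-z^\circ\|_\infty\le n\,d^{-1/2+o(1)}\le n^{-1/2}.$$

For $j\in J$, this implies $|w_{t,j}-w_j^\circ|=O(n^{-1/2})(|w_j^\circ|+\gamma)$. By (11) and $n\ge s\log^2d$, we have $\|w_J^\circ\|=O(1)$. Hence $\|w_{t,J}-w_J^\circ\|=O(n^{-1/2})$.

Outside $J$,

$$\sum_{j\notin J}w_{t,j}^2=O\big(d\gamma^2e^{2\sqrt{\log d}}\big)=n\,d^{-1+o(1)}\le1/n.$$

These two bounds and (11) prove the theorem. ∎

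### B.4 Proof of Theorem 2

For small $c$ and large $d$, the bound of A.2 and Markov's inequality give, with probability at least $0.95$,

$$XX^\top\succeq\tfrac d2I,\qquad \|X_J\|\le C(\sqrt n+\sqrt s),\qquad \|y\|\le\sqrt d.$$

Fix such data. We first show that $R_t\ge c_\zeta R_0$ for all $t$, where $c_\zeta>0$ depends only on $\zeta$. We then show that weights this large cannot represent a good predictor.

**The labels barely affect the norm.** Put

$$S_t=\sum_{p<t}\rho_p^2,\qquad \tau_t=\sum_{p<t}\log_+\frac1{|1-\rho_p^2|},$$

where $\log_+=\max\{\log,0\}$. Then $\Gamma_t\ge R_0e^{-\tau_t}$. Suppose that $\tau_t<\infty$ and $R_t\le20R_0$. Summing (3),

$$R_t-R_0-\sum_{p<t}\rho_p^2(R_p-2b_p)=\langle y,\lambda_t\rangle+\sum_{p<t}y_{i_p}\big(\ell(\rho_p)-2\rho_p\big).$$

By (2), $\|\lambda_t\|\le\sqrt2\|z_t\|_\infty\le\sqrt2(\log(40d)+\tau_t)$. Also

$$|\ell(\rho)-2\rho|\le8\rho^2+\log_+\frac1{|1-\rho^2|}.$$

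For $|\rho|\le1/2$ this follows from the power series. Otherwise it follows from $|\ell(\rho)|=\log\big((1+|\rho|)^2/|1-\rho^2|\big)$. Since $R_0\ge d/2$, we obtain

$$\Big|R_t-R_0-\sum_{p<t}\rho_p^2(R_p-2b_p)\Big|\le\omega R_0(1+S_t+\tau_t),\qquad \omega=O\!\left(\frac{\log d}{\sqrt d}\right).\tag{12}$$

We will also use $R_{t+1}\le(1+|\rho_t|)^2R_t$, which is immediate from the update.

**Case (a).** Here $2b_p\ge\frac32R_0$. Assume inductively that $\rho_p^2\le2/3$ and $R_p\le(1+\omega)R_0$ for $p<t$. Then $\tau_t\le2S_t$ and $R_t\le20R_0$, so (12) gives

$$0\le R_t/R_0\le1+\omega-(\tfrac12-4\omega)S_t.$$

Hence $R_t\le(1+\omega)R_0$, $S_t\le3$, and $R_t/R_0\le1-S_t/2+13\omega$. Moreover,

$$\Gamma_t/R_0=\prod_{p<t}(1-\rho_p^2)\ge(1-S_t)_+.$$

The maximum of $(1-S/2)^2-(1-S)_+^2$ on $[0,3]$ is $1/3$. By (2), $\|w_t\|_1^2\le(\frac13+o(1))R_0^2$. Thus $\rho_t^2\le\frac{16}{27}+o(1)<\frac23$, and the induction closes. We conclude that $R_t\ge\Gamma_t\ge e^{-6}R_0$ for all $t$.

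**The effect of jitter.** Condition on the past, on $i_t$ and on the intended step. Then $\rho=\tilde\rho/(1+\zeta\chi_t)$, with $\tilde\rho$ fixed. Let $Z=\log_+(1/|1-\rho^2|)$.

If $|\tilde\rho|\le1/2$, then $Z\le2\rho^2$. Otherwise $\rho^2\ge1/16$, and $|\rho|$ has density at most $8/\zeta$. In that case,

$$\mathbb Ee^{Z/2}\le1+\frac8\zeta\int_0^{\sqrt2}|1-x^2|^{-1/2}\,dx\le1+\frac{20}\zeta.$$

Put $C_\zeta=16\log(1+20/\zeta)$. In both cases $\mathbb E\exp(Z/2-C_\zeta\rho^2)\le1$. By Ville's inequality, with probability at least $0.99$,

$$\tau_t\le2C_\zeta S_t+10\quad\text{for all }t.$$

On this event, the right side of (12) is $o(1)R_0(1+S_t)$, uniformly in $t$.

**Case (b).** Here $2b_p\ge(1+\zeta/2)R_0$. Assume inductively that $R_p\le(1+\zeta/4)R_0$ for $p<t$. Then $|\rho_{t-1}|\le3$, so $R_t\le20R_0$. By (12),

$$0\le R_t/R_0\le1-\zeta S_t/4+o(1)(1+S_t).$$

This closes the induction and gives $S_t\le5/\zeta$. Therefore $\tau_t$ is bounded in terms of $\zeta$, and $R_t\ge\Gamma_t\ge c_\zeta R_0$.

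**Case (c).** Here $2b_p\le(1-\zeta/3)R_0$. If $t$ were the first time with $R_t<(1-\zeta/6)R_0$, then (12) would give

$$R_t/R_0\ge1+\zeta S_t/6-o(1)(1+S_t)\ge1-o(1).$$

This is a contradiction, so $R_t\ge(1-\zeta/6)R_0$ for all $t$.

**Large weights do not generalize.** Suppose that $R_t\ge c_\zeta R_0$ and $\|w_t-w^*\|<1/2$. Then $\|w_t\|\le3/2$. By (2), $\Gamma_t\ge R_t-2\sqrt d$, so $\gamma:=\Gamma_t/d\ge c_\zeta/4$ for large $d$. Since $|\sinh z|\ge|z|$,

$$\gamma\sqrt{d/2}\,\|\lambda_t\|\le\gamma\|z_t\|\le\|w_t\|.$$

Thus $\gamma\|\lambda_t\|\le3/\sqrt d$. For small $c$, it follows that $\|z_t\|_\infty\le\sqrt n\,\|\lambda_t\|\le1$. On $[-1,1]$ we have $|\sinh z|\le2|z|$, so

$$\|w_{t,J}\|\le2\gamma\|X_J\|\,\|\lambda_t\|\le6C\,\frac{\sqrt n+\sqrt s}{\sqrt d}\le\frac12.$$

But $w^*$ is a unit vector supported on $J$, so $\|w_t-w^*\|\ge1/2$. This contradiction completes the proof. ∎
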